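# SHARP SMOOTHNESS CONDITIONS, EFFICIENCY AND ADAPTATION IN DENSITY ESTIMATION FOR SUMS OF TWO SQUARED OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

The density of $X_1^2+X_2^2$ at a fixed positive point $z$ is known to be estimable by a local U-statistic at the rate $\sqrt{\log n/n}$ if the density $h$ of $|X_1|$ has bounded variation. With a suitable bandwidth, we obtain the same normal limit when $h$ has only finite 4-variation. The exponent 4 is the largest possible. Under finite $r$-variation with $r>4$, the optimal rate is $n^{-4/(r+4)}$.

Suppose that the variance of the normal limit is positive. If $h$ is also smooth of order $\alpha$ from the left at $\sqrt z$, a control variate divides this variance by $2\alpha+1$. No estimator achieves a smaller factor at all such densities, even if neither regularity nor uniformity is required of it. The case $\alpha=0$ shows that the local U-statistic is efficient under bounded variation.

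For $\alpha$ unknown in a compact set, we determine which continuous risk profiles can be attained up to an arbitrarily small error. They are those of a nested normal means problem. Adaptation over a compact interval costs a finite factor greater than one, and we find how this factor grows with the interval.

*AMS subject classifications:* Primary 62G07; secondary 62G20, 62C20.

*Keywords and phrases:* local U-statistic, $r$-variation, control variate, superefficiency, price of adaptation.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent and identically distributed, and let $h$, $g$ and $p$ be the densities of $|X_1|$, $X_1^2$ and $X_1^2+X_2^2$. Thus $g(y)=h(\sqrt y)/(2\sqrt y)$ for $y>0$, and $p=g*g$. We want to estimate $p(z)$ at a fixed $z>0$. With a kernel $k$, a bandwidth $b$ and $k_b(x)=k(x/b)/b$, the local U-statistic of Frees (1994) is

$$\hat p=\frac{2}{n(n-1)}\sum_{1\le i<j\le n}k_b(z-X_i^2-X_j^2).\tag{1.1}$$

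For many transformations of the observations, such estimators have the parametric rate; see Frees (1994) and Giné and Mason (2007). Here the pole of $g$ at zero interferes. Theorem 1 of Schick and Wefelmeyer (2009), cited below as SW, says that $\sqrt{n/\log n}\,(\hat p-p(z))$ is asymptotically normal with mean zero and variance

$$\sigma^2=h^2(0+)g(z-).$$

It assumes that $h$ has bounded variation, that $h(0+)>0$, that $k$ is a bounded density on $[0,1]$ or $[-1,0]$, and that $b$ is proportional to $\sqrt{\log n}/n$. With larger bandwidths, SW reach the variance $\sigma^2/2$ if $p$ is Lipschitz at $z$, and $\sigma^2/4$ if $p$ is twice differentiable at $z$. They announce a study of optimality and efficiency, of which we know no published version. Schick and Wefelmeyer (2013) give further examples of non-standard rates.

We ask how much smoothness the theorem needs, how small the variance can be made, and what is lost if the smoothness is unknown.

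Theorem 1 below replaces bounded variation by finite 4-variation. In this boundary case we use a bandwidth slightly smaller than $1/n$, outside the range considered by SW. Theorem 2 shows that for $r>4$ no estimator keeps the rate at all densities of finite $r$-variation.

Now let $h$ have finite 4-variation and let $\sigma>0$. Theorem 3 gives an estimator with variance $\sigma^2/(2\alpha+1)$ when $g$ is smooth of order $\alpha$ from the left at the single point $z$. No extra smoothness of $p$ is needed, because we keep the small bandwidth and subtract a control variate. If $h$ has bounded variation, then $g$ is differentiable almost everywhere. Hence, under the conditions of SW on $h$ alone, the variance can be cut to one third at almost every $z$ with $g(z-)>0$.

Theorem 4 describes the risks that one estimator can attain simultaneously for all $\alpha$ in a compact set. The answer is the same whether we require locally uniform bounds or only bounds at each fixed density. It follows that the factor $1/(2\alpha+1)$ is optimal, which settles the questions of rate and efficiency raised by SW. It also follows that adaptation over $\alpha'\le\alpha\le\alpha''$ costs a factor $\kappa(\lambda)$ depending only on $\lambda=(2\alpha''+1)/(2\alpha'+1)$. We have no closed form for this factor. We prove that $1<\kappa(\lambda)<\infty$ for $\lambda>1$, and that $\kappa(\lambda)/(2\log\lambda)\to1$ as $\lambda\to\infty$.

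**Example 1.** Let $h(x)=1+\frac16\sum_{j\ge1}2^{-j/4}\cos(2^j\pi x)$ on $(0,1)$. This density is positive, Hölder with exponent $1/4$, and nowhere differentiable (Hardy, 1916). Its variation is infinite on every subinterval, but its 4-variation is finite. Theorem 1 applies, with $\sigma>0$ for $0<z\le1$.

**Example 2.** Let $h=2/3$ on $(0,1]$ and $h=1/3$ on $(1,2)$. With $\vartheta(x)=\arccos x^{-1/2}$, polar coordinates give $p(x)=\pi/9-2\vartheta(x)/9$ on $(1,2]$ and $p(x)=\pi/12-\vartheta(x)/9$ on $[2,4)$. So $p$ has a corner at $z=2$, where the smallest variance provided by SW is $\sigma^2/2$. Theorem 3 gives $\sigma^2/(2\alpha+1)$ for any chosen $\alpha$.

The closest efficiency results concern Wicksell's problem, which has the same square-root singularity but a linear functional. Golubev and Levit (1998) obtain efficient estimators there for known smoothness. Gili, Jongbloed and van der Vaart (2023) show that the isotonic estimator is adaptive and efficient when the local behavior has an exact power order. For white noise versions see Golubev and Enikeeva (2002) and Enikeeva (2006). Our perturbations of the form $t^{-1/2}$ follow this literature.

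The critical Hölder exponent $1/4$ for quadratic functionals, and the random-sign construction used for Theorem 2, come from Bickel and Ritov (1988) and Birgé and Massart (1995). Lower bounds at a fixed parameter appear in Ritov and Bickel (1990). That our bounds on the constant hold at fixed densities contrasts with the superefficiency found in other nonparametric problems by Brown, Low and Zhao (1997).

With two nested models, our normal means problem is that of Bickel (1983, 1984); see also Armstrong, Kline and Sun (2024). Our estimates of $\kappa$ use ideas of Blyth (1951), Lepski (1990) and Brown and Low (1996).

Section 2 contains the statements and Section 3 the proofs.

## 2. Results.

We write $Y_j=X_j^2$, $\ell=\log n$, $a_n=\sqrt{n/\ell}$, $u_0=h(0+)$ and $v_0=g(z-)$. Thus $\sigma^2=u_0^2v_0$. Our estimators use only the $Y_j$, and our lower bounds use only nonnegative observations, so we regard $h$ as the parameter. The notation $T_n=o_2(c_n)$ means $E[T_n^2]=o(c_n^2)$.

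Let $\|h\|$ be the sup-norm. For $r\ge1$, the $r$-variation of $h$ is

$$V_r(h)=\sup_{0<x_0<\dots<x_N}\Big(\sum_{i=1}^N|h(x_i)-h(x_{i-1})|^r\Big)^{1/r}.$$

It is nonincreasing in $r$ and invariant under increasing changes of variable. If it is finite, $h$ is bounded and has one-sided limits. Bounded variation is the case $r=1$.

To express local uniformity, we let the density vary with $n$. For densities $h_n$ and $h$ we write $h_n\to h$ in $\mathcal V_r$ if $\|h_n-h\|\to0$ and $\sup_nV_r(h_n)<\infty$. The sample of size $n$ is then drawn under $h_n$, with associated densities $g_n$ and $p_n$, while $u_0$, $v_0$ and $\sigma$ refer to $h$. Constant sequences give statements about a fixed density.

We use the following conditions.

**(K)** *The kernel is bounded and measurable, vanishes outside $[-1,1]$, and integrates to one.*

**(B$_r$)** *The bandwidth satisfies $nb\ell\to\infty$. In addition, $nb/\ell\to0$ if $r<4$, and $nb\to0$ if $r=4$.*

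The choice $b=1/(n\sqrt\ell)$ works for all $r\le4$. The bandwidth of SW is allowed for $r<4$.

The bias is controlled by the first lemma. Set

$$\omega_r(s)=\begin{cases}s^{1/2},&r<4,\\ (s\log(1/s))^{1/2},&r=4,\\ s^{2/r},&r>4.\end{cases}$$

**Lemma 1.** *Let $r>2$ and $\|h\|+V_r(h)\le B$. There is a constant $C$, depending only on $r$, $B$ and $z$, such that*

$$|p(z+s)-p(z)|\le C\omega_r(|s|),\qquad 0<|s|\le s_0=\min(z/8,1/4).$$

For a function $\varphi$ put

$$A(\varphi)=\frac1n\sum_{j=1}^n\big(\varphi(z-Y_j)-E[\varphi(z-Y_j)]\big),$$

and let $\xi(t)=\mathbf 1[1/n<t\le z/2]/(2\sqrt t)$. The next result is a mean square version of Proposition 1 of SW, under our weaker conditions on $h$.

**Proposition 1.** *Let $1\le r\le4$ and $h_n\to h$ in $\mathcal V_r$. Under* (K) *and* (B$_r$),

$$\hat p-p_n(z)=2u_0A(\xi)+o_2(1/a_n).$$

**Theorem 1.** *Let $1\le r\le4$ and $h_n\to h$ in $\mathcal V_r$. Under* (K) *and* (B$_r$), *the sequence $a_n(\hat p-p_n(z))$ is asymptotically normal with mean zero and variance $\sigma^2$, and its second moment converges to $\sigma^2$.*

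**Theorem 2.** *Let $r>4$.*

*(i) Under* (K) *and with $b=n^{-2r/(r+4)}$, we have $E[(\hat p-p(z))^2]=O(n^{-8/(r+4)})$, uniformly over densities with $\|h\|+V_r(h)\le B$.*

*(ii) Let $\tilde p$ be any estimator and let $0<\varepsilon_n=o(n^{-4/(r+4)})$. There is a fixed density $h$ with $V_r(h)<\infty$ and $\sigma>0$ under which $(\tilde p-p(z))/\varepsilon_n$ is not bounded in probability.*

Part (ii) applies to $\varepsilon_n=1/a_n$. So the exponent 4 in Theorem 1 cannot be raised, whatever estimator is used.

We turn to variance reduction. From now on, $\hat p$ is formed with a kernel and a bandwidth satisfying (K) and (B$_4$). For $\alpha\ge0$ let $\gamma(\alpha)=1/(2\alpha+1)$ and

$$[h]_\alpha=\inf_P\sup_{0<t\le z/2}t^{-\alpha}|g(z-t)-P(t)|,$$

where $P$ runs through the polynomials of degree at most $\alpha$. Let $\mathcal H_\alpha$ consist of the densities with $V_4(h)<\infty$, $\sigma>0$ and $[h]_\alpha<\infty$. The last condition concerns only an arbitrarily small left neighborhood of $z$, and it is automatic for $\alpha=0$. The classes decrease as $\alpha$ increases. We write $h_n\to h$ in $\mathcal H_\alpha$ if $h\in\mathcal H_\alpha$, $h_n\to h$ in $\mathcal V_4$ and $\sup_n[h_n]_\alpha<\infty$.

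We estimate $u_0$ and $v_0$ from the first $m=\lceil\sqrt n\,\rceil$ observations:

$$\hat u=\frac1{\sqrt m}\sum_{j\le m}\mathbf 1\big[|X_j|\le m^{-1/2}\big],\qquad \hat v=\frac1{\sqrt m}\Big(1+\sum_{j\le m}\mathbf 1\big[0\le z-Y_j<m^{-1/2}\big]\Big).$$

Fix an integer $\nu\ge\alpha$. For $0<\gamma\le1$ let $\xi^\gamma(t)=\mathbf 1[1/n<t\le n^{-\gamma}]/(2\sqrt t)$. Let $\pi^\gamma$ be its orthogonal projection in $L_2(0,n^{-\gamma})$ onto the polynomials of degree at most $\nu$, extended by zero outside this interval. The control variate and the corrected estimator are

$$D^\gamma=\frac1{n-m}\sum_{j>m}(\xi^\gamma-\pi^\gamma)(z-Y_j),\qquad \hat p_\alpha=\hat p-2\hat uD^{\gamma(\alpha)}.$$

Note that $\hat p_0=\hat p$.

**Theorem 3.** *Let $\alpha\ge0$ and $h_n\to h$ in $\mathcal H_\alpha$. Then $a_n(\hat p_\alpha-p_n(z))$ is asymptotically normal with mean zero and variance $\sigma^2/(2\alpha+1)$, and its second moment converges to this variance.*

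For lower bounds we measure the risk at a fixed density with $\sigma>0$ by

$$\mathcal R(\tilde p,h)=\sup_{M>0}\limsup_{n\to\infty}E\big[\min\{a_n^2(\tilde p-p(z))^2/\sigma^2,\,M\}\big].$$

If $a_n(\tilde p-p(z))/\sigma$ has a limit law, this is the second moment of that law. Put

$$\mathcal R_\alpha(\tilde p)=\sup\{\mathcal R(\tilde p,h):h\in\mathcal H_\alpha,\ V_1(h)<\infty\}.$$

Only densities of bounded variation enter here, and the limit in $n$ is taken before the supremum over $h$.

We now introduce the normal means problem. Given $\alpha_1>\dots>\alpha_K\ge0$, let $\gamma_0=0$, $\gamma_i=\gamma(\alpha_i)$, $d_i=\gamma_i-\gamma_{i-1}$ and $\Sigma=\operatorname{diag}(d_1,\dots,d_K)$. One observes $Z\sim N(\theta,\Sigma)$ and estimates $\theta_+=\theta_1+\dots+\theta_K$ under squared error loss. The nested submodels are

$$\Theta_i=\{\theta\in\mathbb R^K:\theta_j=0\text{ for }j>i\},\qquad i=1,\dots,K.$$

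Let $R$ be a real function on a set $\mathcal A\subset[0,\infty)$. We call $R$ *feasible* if, for all $\alpha_1>\dots>\alpha_K$ in $\mathcal A$ and all $\varepsilon>0$, there is a measurable $\delta$ with

$$E_\theta[(\delta(Z)-\theta_+)^2]\le R(\alpha_i)+\varepsilon,\qquad \theta\in\Theta_i,\quad i=1,\dots,K.$$

**Theorem 4.** *Let $\mathcal A\subset[0,\infty)$ be nonempty and compact, and let $R:\mathcal A\to[0,\infty)$ be continuous. The following are equivalent.*

*(a) The function $R$ is feasible.*

*(b) For each $\varepsilon>0$ there is an estimator $\tilde p$ such that, for all $\alpha\in\mathcal A$ and all sequences $h_n\to h$ in $\mathcal H_\alpha$,*

$$\limsup_{n\to\infty}a_n^2E[(\tilde p-p_n(z))^2]/\sigma^2\le R(\alpha)+\varepsilon.$$

*(c) For each $\varepsilon>0$ there is an estimator $\tilde p$ with $\mathcal R_\alpha(\tilde p)\le R(\alpha)+\varepsilon$ for all $\alpha\in\mathcal A$.*

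**Corollary 1.** *Every estimator $\tilde p$ satisfies $\mathcal R_\alpha(\tilde p)\ge1/(2\alpha+1)$ for all $\alpha\ge0$. If equality holds for some $\alpha$, then $\mathcal R_{\alpha'}(\tilde p)=1/(2\alpha+1)$ for all $\alpha'>\alpha$.*

Thus $\hat p_\alpha$ is efficient on $\mathcal H_\alpha$. For $\alpha=0$, neither the rate nor the variance in the theorem of SW can be improved on the whole class for which it is stated. The corollary also shows that no estimator is efficient for two values of $\alpha$ at once. The next result quantifies the loss.

**Corollary 2.** *Let $0\le\alpha'<\alpha''$ and $\lambda=(2\alpha''+1)/(2\alpha'+1)$. Let $\kappa$ be the infimum of all $c$ for which $\alpha\mapsto c/(2\alpha+1)$ is feasible on $[\alpha',\alpha'']$. Then $\kappa=\kappa(\lambda)$ depends only on $\lambda$, and*

$$1<\kappa(\lambda)\le\big(2+\sqrt{2\log\lambda}\big)^2,\qquad \lim_{\lambda\to\infty}\frac{\kappa(\lambda)}{2\log\lambda}=1.$$

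*For each $c>\kappa$, one estimator has the upper limit in* (b) *at most $c/(2\alpha+1)$ for all $\alpha\in[\alpha',\alpha'']$. For $c<\kappa$, no estimator satisfies $\mathcal R_\alpha(\tilde p)\le c/(2\alpha+1)$ for all these $\alpha$.*

## 3. Proofs.

The letter $C$ denotes constants that do not depend on $n$, and $n$ is tacitly taken large. For $\|h\|\le B$ we have

$$g(y)\le\frac{B}{2\sqrt y},\qquad \|p\|\le\frac{\pi B^2}{4},\qquad nE[A^2(\varphi)]\le C\int_{-\infty}^{z/2}\varphi^2(t)\,dt+\sup_{t>z/2}\varphi^2(t).\tag{3.1}$$

The last bound holds because $g(z-t)$ is bounded for $t\le z/2$ and integrates to one.

**Proof of Lemma 1.** Let $0<s\le s_0$ and $|x-z|\le z/4$. Write $\Delta\varphi(y)=\varphi(y+s)-\varphi(y)$. Grouping the values of $y$ modulo $s$ gives

$$\int|\Delta\varphi(y)|^r\,dy\le sV_r^r(\varphi),\tag{3.2}$$

where the variation is taken over any interval containing all points $y$ and $y+s$ that occur. With $c=(x-s)/2$, expansion and symmetry yield

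$$p(x+s)-2p(x)+p(x-s)=\int\Delta g(y)\Delta g(x-s-y)\,dy=2\int_{-s}^c\Delta g(y)H(y)\,dy,$$

where $H(y)=\Delta g(x-s-y)$. For $-s\le y\le c$, the function $H$ involves only values of $g$ on $[z/4,2z]$. There the sup-norm and the $r$-variation of $g$ are at most $C$. Hence $|H|\le C$ on $[-s,c]$, and $\int_{-s}^c|H|^r\le Cs$ by (3.2).

The integral over $[-s,s]$ is at most $C\sqrt s$ in absolute value, by (3.1). For $y>s$ and $u(y)=h(\sqrt y)$ we have

$$|\Delta g(y)|\le y^{-1/2}|\Delta u(y)|+Csy^{-3/2}.$$

The second term contributes at most $C\sqrt s$. For the first, use $V_r(u)=V_r(h)$, the bound (3.2), and Hölder's inequality with exponents $r$, $r$ and $q=r/(r-2)$. Its contribution is at most

$$Cs^{2/r}\Big(\int_s^zy^{-q/2}\,dy\Big)^{1/q}\le C\omega_r(s).$$

Indeed, $q>2$, $q=2$ or $q<2$ according as $r<4$, $r=4$ or $r>4$. So the second difference of $p$ is at most $C\omega_r(s)$ in absolute value.

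We pass to first differences by Marchaud's argument. Put $F(s)=p(z+s)-p(z)$. We have shown that $|2F(s)-F(2s)|\le C\omega_r(|s|)$ for $0<|s|\le s_0$. Choose $J$ with $2^{J-1}|s|\le s_0<2^J|s|$. Then

$$F(s)=2^{-J}F(2^Js)+\sum_{j=0}^{J-1}2^{-j-1}\big(2F(2^js)-F(2^{j+1}s)\big).$$

The first term is $O(|s|)$ since $p$ is bounded. The sum is $O(\omega_r(|s|))$ since $\omega_r(2^j|s|)\le2^{j/2}\omega_r(|s|)$. $\square$

**Proof of Proposition 1.** As in SW, we start from the Hoeffding decomposition. With $G=g_n*k_b$,

$$\hat p=p_n*k_b(z)+2A(G)+U,\qquad E[U^2]\le\frac{2E[k_b^2(z-Y_1-Y_2)]}{n(n-1)}\le\frac C{n^2b}.\tag{3.3}$$

By (B$_r$) we have $U=o_2(1/a_n)$. By Lemma 1, applied with exponent 3 if $r\le2$, the bias is $O(\omega_r(b))$. This is $o(1/a_n)$ by (B$_r$).

The function $G$ vanishes on $(-\infty,-b]$, and (3.1) gives

$$|G(t)|\le C\max(b,t)^{-1/2},\qquad t>-b.\tag{3.4}$$

In view of (3.1), it remains to prove $\int_{-b}^{z/2}(G-u_0\xi)^2=o(\ell)$. We have $1/(n\ell)\le b\le\ell/n$. By (3.4), the integrals of $G^2$ and $\xi^2$ over $(-b,\ell^2/n]$ and over $(1/\ell,z/2]$ are therefore $O(\log\ell)$.

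On the remaining interval $(\ell^2/n,1/\ell]$ we have $b/t\le1/\ell$. Moreover, $h_n(\sqrt y)\to u_0$ uniformly in $0<y\le2/\ell$. Hence $2\sqrt t\,G(t)\to u_0$ uniformly on this interval, and its contribution is $o(1)\int_{1/n}^1dt/t=o(\ell)$. $\square$

Let $A'(\varphi)$ be the centered average $A(\varphi)$ formed with the observations $j>m$ only. Then

$$E[(A'(\varphi)-A(\varphi))^2]=\frac m{n-m}E[A^2(\varphi)].$$

So Proposition 1 and the following lemma remain true with $A'$ in place of $A$.

**Lemma 2.** *Let $h_n\to h$ in $\mathcal V_4$, let $0=\gamma_0<\gamma_1<\dots<\gamma_K\le1$, and define $d_i$ and $\Sigma$ as in Section 2. Put $t_0=z/2$, $t_i=n^{-\gamma_i}$ and $\xi_i(t)=\mathbf 1[t_i<t\le t_{i-1}]/(2\sqrt t)$. Then $(2a_nA(\xi_i))_{i\le K}$ converges in law to $N(0,v_0\Sigma)$, and its covariance matrix converges to $v_0\Sigma$.*

**Proof.** The $\xi_i$ have disjoint supports, and the means $E[\xi_i(z-Y_1)]$ are bounded. Since $g_n(z-t)\to v_0$ uniformly in $0<t\le1/\ell$,

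$$4E[\xi_i^2(z-Y_1)]=\int_{t_i}^{t_{i-1}}g_n(z-t)\,\frac{dt}t=(v_0d_i+o(1))\ell.$$

This gives the covariances. Since $\xi_i\le\sqrt n/2$, the summands of $2a_nA(\xi_i)$ are bounded by $\ell^{-1/2}$. The Lindeberg condition follows. $\square$

**Proof of Theorem 1.** Combine Proposition 1 with Lemma 2 for $K=1$ and $\gamma_1=1$. $\square$

Both lower bounds will perturb the uniform density $h_*$ on $(0,2\sqrt z)$, for which $g_*(y)=1/(4\sqrt{zy})$ on $(0,4z)$. Let $e$ be continuous and supported by $[z/8,z]$, with $\int e=0$ and $\|e\|<1/(8z)$. Then $g_*+e$ is a density that is at least $1/(8z)$ on $(0,z]$. It corresponds to $h(x)=h_*(x)+2xe(x^2)$. If $e(z)=0$, then $u_0$, $v_0$ and $\sigma>0$ are the same as for $h_*$.

**Proof of Theorem 2.** By Lemma 1, (3.1), (3.3) and (3.4), the mean squared error of $\hat p$ is at most

$$C\Big(b^{4/r}+\frac{\log(1/b)}n+\frac1{n^2b}\Big).$$

This proves (i).

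For (ii), consider the smooth functions with integral zero and compact support in $(z/8,z/4)$. Let $\mathcal E$ be their closure in the Hölder norm with exponent $1/r$. For $\phi\in\mathcal E$ with $\|\phi\|<1/(8z)$ set

$$g_\phi(y)=g_*(y)+\phi(y)+\phi(z-y).$$

The corresponding density $h_\phi$ has finite $r$-variation and $\sigma>0$.

Suppose (ii) fails. Then this open subset of $\mathcal E$ is the union over $N$ of the sets

$$F_N=\big\{\phi:P_\phi(|\tilde p-p_\phi(z)|>N\varepsilon_n)\le1/4\text{ for all }n\ge N\big\}.$$

These sets are relatively closed, by Fatou's lemma and the continuity of $\phi\mapsto p_\phi(z)$. By Baire's theorem, some $F_N$ contains a ball with a smooth center $\phi_0$.

Put $J=\lceil n^{2r/(r+4)}\rceil$, $w=z/(8J)$ and $\mu=cw^{1/r}$ with $c>0$. Take a smooth $\beta$ with compact support in $(0,1)$ such that $\int\beta=0$ and $\int\beta^2=1$. For signs $s=(s_0,\dots,s_{J-1})$ let

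$$\eta_s(y)=\mu\sum_{j=0}^{J-1}s_j\,\beta\Big(\frac{y-z/8}{w}-j\Big).$$

The Hölder norm of $\eta_s$ is at most $Cc$. So $\phi_0+\eta_s\in F_N$ for all $s$ if $c$ is small. Since $g_{\phi_0}$ is Lipschitz on $[z/8,7z/8]$ and $\int\beta=0$,

$$\begin{aligned}p_{\phi_0+\eta_s}(z)-p_{\phi_0}(z)&=2\int\eta_s(y)\big(g_{\phi_0}(y)+g_{\phi_0}(z-y)\big)\,dy+2\int\eta_s^2\\&=O(\mu w)+\mu^2z/4.\end{aligned}$$

This is of exact order $n^{-4/(r+4)}$, uniformly in $s$, and hence exceeds $2N\varepsilon_n$.

Let $Q$ be the average over $s$ of the laws of the sample under $\phi_0+\eta_s$, and let $P$ be the law under $\phi_0$. The bumps have disjoint supports and integral zero. Thus, for certain $0\le c_j\le C\mu^2w$,

$$\int\Big(\frac{dQ}{dP}\Big)^2dP=4^{-J}\sum_{s,s'}\Big(1+\sum_js_js_j'c_j\Big)^n\le\prod_j\cosh(nc_j)\le\exp(Cn^2\mu^4w)\le\exp(Cc^4).$$

For small $c$, the probabilities of an event under $P$ and $Q$ therefore differ by at most $1/4$. But the event $\{|\tilde p-p_{\phi_0}(z)|\le N\varepsilon_n\}$ has probability at least $3/4$ under $P$ and at most $1/4$ under $Q$. This is a contradiction. $\square$

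**Proof of Theorem 3.** The counts in $\hat u$ and $\hat v$ are binomial, with means $(u_0+o(1))\sqrt m$ and $(v_0+o(1))\sqrt m$. Hence $\hat u\to u_0$ and $\hat v\to v_0$ in every $L_q$ with $q<\infty$.

Let $s=n^{-\gamma}$. We have $\int\xi^\gamma\le\sqrt s$. Expansion in Legendre polynomials on $(0,s)$ therefore gives $\|\pi^\gamma\|\le Cs^{-1/2}$. It follows that $\int(\pi^\gamma)^2\le C$ and $\int|\xi^\gamma-\pi^\gamma|\le C\sqrt s$. By (3.1),

$$D^\gamma=E[D^\gamma]+A'(\xi^\gamma)+o_2(1/a_n),\qquad0<\gamma\le1.\tag{3.5}$$

Since $\xi^\gamma-\pi^\gamma$ is orthogonal to the polynomials of degree at most $\alpha$,

$$|E[D^\gamma]|\le C[h_n]_\alpha\,s^{\alpha+1/2}=O(n^{-1/2}),\qquad\gamma\ge\gamma(\alpha).\tag{3.6}$$

For such $\gamma$, the second moment of $a_nD^\gamma$ is bounded. As $\hat u$ and $D^\gamma$ are independent, $(\hat u-u_0)D^\gamma=o_2(1/a_n)$. Proposition 1 now yields

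$$\hat p-2\hat uD^\gamma-p_n(z)=2u_0A'(\xi-\xi^\gamma)+o_2(1/a_n),\qquad\gamma\ge\gamma(\alpha).\tag{3.7}$$

Apply Lemma 2 with $K=1$ and $\gamma_1=\gamma(\alpha)$. $\square$

For Theorem 4 we first regularize estimators in the normal means problem.

**Lemma 3.** *Suppose that $\delta$ has risk at most $R_i<\infty$ on $\Theta_i$ for $i=1,\dots,K$, and let $0<c<1$. There is a bounded Lipschitz function $\psi$, constant if $K=1$, such that $Z_++\psi(Z_2,\dots,Z_K)$ has risk at most $R_i/c^2$ on $\Theta_i$ for all $i$.*

**Proof.** Let $\varrho_t$ be the density of $N(0,t\Sigma)$, and put $\psi_0(x)=\delta(x)-x_+$. The risk bound on $\Theta_K=\mathbb R^K$ gives

$$\sup_x\int|\psi_0(x+y)|\varrho_1(y)\,dy<\infty.$$

Define

$$\delta_1(x)=\frac1c\int\delta(cx+y)\varrho_{1-c^2}(y)\,dy=x_++\psi_1(x).$$

We have $\varrho_{1-c^2}\le C\varrho_1$, and $|\varrho_{1-c^2}(y-a)-\varrho_{1-c^2}(y)|\le C|a|\varrho_1(y)$ for $|a|\le1$. Hence $\psi_1$ is bounded and Lipschitz. The sum of $cZ$ and an independent $N(0,(1-c^2)\Sigma)$ vector has law $N(c\theta,\Sigma)$, and $c\Theta_i=\Theta_i$. By Jensen's inequality, $\delta_1$ has risk at most $R_i/c^2$ on $\Theta_i$.

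We remove the first argument by Hunt–Stein averaging. Each $\Theta_i$ is invariant under shifts along the first unit vector $e_1$. So the estimators $\delta_1(Z+se_1)-s$ obey the same risk bounds. By convexity, so does $Z_++\psi^L(Z)$, where

$$\psi^L(x)=\frac1{2L}\int_{-L}^L\psi_1(x+se_1)\,ds.$$

By the Arzelà–Ascoli theorem, $\psi^L$ converges pointwise to a bounded Lipschitz function along some sequence $L\to\infty$. The limit does not depend on $x_1$, since $|\psi^L(x+se_1)-\psi^L(x)|\le|s|\,\|\psi_1\|/L$. The risk bounds pass to the limit by Fatou's lemma. $\square$

**Proof of Theorem 4.** Clearly (b) implies (c).

*(a) implies (b).* By compactness and continuity, we can choose $\alpha_1>\dots>\alpha_K$ in $\mathcal A$ such that every $\alpha\in\mathcal A$ has an index $i$ with

$$\alpha_i\le\alpha\quad\text{and}\quad R(\alpha_i)\le R(\alpha)+\varepsilon/2.$$

For instance, cover $\mathcal A$ by finitely many short closed intervals and take the smallest point of $\mathcal A$ in each. By feasibility and Lemma 3, there is a bounded Lipschitz $\psi$ for which $Z_++\psi(Z_2,\dots,Z_K)$ has risk at most $R(\alpha_i)+\varepsilon/2$ on each $\Theta_i$. With $\nu\ge\max\mathcal A$ define

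$$\hat Z_j=2a_n\hat v^{-1/2}(D^{\gamma_{j-1}}-D^{\gamma_j}),\qquad \tilde p=\hat p_{\alpha_K}+a_n^{-1}\hat u\,\hat v^{1/2}\,\psi(\hat Z_2,\dots,\hat Z_K).$$

Let $h_n\to h$ in $\mathcal H_\alpha$, and let $i$ be the index belonging to $\alpha$. Put $W_j=2a_nv_0^{-1/2}A'(\xi_j)$ with $\xi_j$ as in Lemma 2. By (3.7),

$$a_n(\hat p_{\alpha_K}-p_n(z))/\sigma=W_++o_2(1).$$

Set $\hat\theta_j=2a_n\hat v^{-1/2}E[D^{\gamma_{j-1}}-D^{\gamma_j}]$ for $2\le j\le i$, and $\hat\theta_j=0$ otherwise. The vector $\hat\theta$ lies in $\Theta_i$. It depends only on the first $m$ observations and is therefore independent of $W$.

We have $\xi^{\gamma_{j-1}}-\xi^{\gamma_j}=\xi_j$ for $j\ge2$, and (3.6) applies to $\gamma_i,\dots,\gamma_K$. Hence (3.5) gives $\hat Z_j=\hat\theta_j+W_j+o_p(1)$ for all $j\ge2$. As $\psi$ is bounded and Lipschitz,

$$a_n(\tilde p-p_n(z))/\sigma=\Psi(\hat\theta,W)+o_2(1),$$

where $\Psi(\theta,x)=x_++\psi(\theta_2+x_2,\dots,\theta_K+x_K)$.

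By Lemma 2 and Skorokhod's representation, a copy of $W$ converges in $L_2$ to a vector $W^\circ\sim N(0,\Sigma)$. The function $\Psi$ is Lipschitz in $x$, uniformly in $\theta$. Thus

$$\limsup_n\sup_{\theta\in\Theta_i}E[\Psi^2(\theta,W)]\le\sup_{\theta\in\Theta_i}E[\Psi^2(\theta,W^\circ)]\le R(\alpha)+\varepsilon,$$

because $E[\Psi^2(\theta,W^\circ)]$ is the risk at $\theta$ in the normal means problem. Conditioning on $\hat\theta$ proves (b).

*(c) implies (a).* Fix $\alpha_1>\dots>\alpha_K$ in $\mathcal A$, a number $\varepsilon>0$, an estimator $\tilde p$ as in (c), and a truncation level $M$. We proceed in three steps.

*Step 1: from fixed densities to open sets.* Let $\mathcal D$ consist of the smooth functions with integral zero and compact support in $(0,z/4)$. Let $\mathcal E_i$ be its closure in the norm

$$\|\phi\|_i=V_1(\phi)+\sup_{t>0}t^{-\alpha_i}|\phi(t)|.$$

These are Banach spaces of continuous functions, with continuous inclusions $\mathcal E_1\subset\dots\subset\mathcal E_K$. For $\phi\in\mathcal E_i$ with $\|\phi\|<1/(8z)$ now put $g_\phi(y)=g_*(y)+\phi(z-y)$. The density $h_\phi$ has bounded variation, lies in $\mathcal H_{\alpha_i}$, and has the same $u_0$, $v_0$ and $\sigma$ as $h_*$. The supports of $\phi$ and $\phi(z-\cdot)$ are disjoint, so

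$$p_\phi(z)=p_*(z)+2\int\phi(t)g_*(t)\,dt.\tag{3.8}$$

For each $n$, the truncated risk

$$\rho_n(\phi)=E_\phi\big[\min\{a_n^2(\tilde p-p_\phi(z))^2/\sigma^2,M\}\big]$$

is continuous in $\phi$ for the sup-norm. Let $O$ be a nonempty open subset of $\mathcal E_i$ on which $\|\phi\|<1/(8z)$. By (c), it is covered by the relatively closed sets

$$\{\phi\in O:\rho_n(\phi)\le R(\alpha_i)+2\varepsilon\text{ for all }n\ge N\},\qquad N=1,2,\dots.$$

By Baire's theorem, one of them contains a nonempty open set $O_i\subset\mathcal E_i$.

Apply this first with $i=K$. Then apply it successively with $O=O_{i+1}\cap\mathcal E_i$, which is open in $\mathcal E_i$ and nonempty because $\mathcal D$ is dense in $\mathcal E_{i+1}$. Finally choose $\phi_0\in O_1\cap\mathcal D$. Then $\phi_0$ belongs to every $O_i$. Consequently,

$$\limsup_n\rho_n(\phi_n)\le R(\alpha_i)+2\varepsilon\quad\text{whenever }\phi_n\to\phi_0\text{ in }\mathcal E_i.\tag{3.9}$$

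*Step 2: local alternatives.* Let $\zeta$ be smooth and nondecreasing, zero on $(-\infty,1]$ and one on $[2,\infty)$. Let $\beta$ be smooth with integral one and compact support in $(0,z/4)$. With $t_0=z/10$ and $t_j=n^{-\gamma_j}$ put

$$\chi_j(t)=t^{-1/2}\big(\zeta(t/t_j)-\zeta(t/t_{j-1})\big)-c_j\beta(t),$$

where $c_j=O(1)$ is chosen to make $\int\chi_j=0$. Then $\chi_j\in\mathcal D$. For $j\le i$,

$$\|\chi_j\|_i\le Ct_j^{-\alpha_i-1/2}=Cn^{\gamma_j/(2\gamma_i)}\le C\sqrt n.$$

Hence, for $\theta\in\Theta_i$,

$$\phi_{n,\theta}=\phi_0+\sqrt{\frac{v_0}{n\ell}}\sum_j\frac{\theta_j}{d_j}\chi_j\longrightarrow\phi_0\quad\text{in }\mathcal E_i.$$

The function $v(t)=g_{\phi_0}(z-t)$ is Lipschitz and positive on $[0,z/4]$, with $v(0)=v_0$. Also $g_*(t)=u_0/(2\sqrt t)$ there. Therefore

$$\int\frac{\chi_j\chi_l}{v}=\mathbf 1[j=l]\frac{d_j\ell}{v_0}+O(1),\qquad 2\int\chi_jg_*=u_0d_j\ell+O(1).\tag{3.10}$$

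By (3.8) and (3.10),

$$a_n\big(p_{\phi_{n,\theta}}(z)-p_{\phi_0}(z)\big)/\sigma\to\theta_+.$$

Now consider, under $\phi_0$, the vector $S_n$ with components

$$S_{n,j}=\sqrt{\frac{v_0}{n\ell}}\sum_{l=1}^n\frac{\chi_j}{v}(z-Y_l).$$

Its summands are centered and uniformly $O(\ell^{-1/2})$, and its covariance matrix tends to $\Sigma$ by (3.10). So $S_n$ is asymptotically $N(0,\Sigma)$, and the sums of products of the summands converge in probability to the entries of $\Sigma$. A second-order expansion of the logarithm shows that the likelihood ratio of $\phi_{n,\theta}$ to $\phi_0$ is $\Lambda_\theta(S_n)+o_p(1)$, where

$$\Lambda_\theta(x)=\exp\sum_j\frac{\theta_jx_j-\theta_j^2/2}{d_j}$$

is the density of $N(\theta,\Sigma)$ with respect to $N(0,\Sigma)$.

*Step 3: passage to the limit.* Let $T_n=a_n(\tilde p-p_{\phi_0}(z))/\sigma$. Along a subsequence, $(T_n,S_n)$ converges in law under $\phi_0$ to a pair $(T,S)$ in $[-\infty,\infty]\times\mathbb R^K$. By (3.9) and Fatou's lemma for weak convergence,

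$$E\big[\min\{(T-\theta_+)^2,M\}\,\Lambda_\theta(S)\big]\le R(\alpha_i)+2\varepsilon,\qquad\theta\in\Theta_i,\quad i\le K.\tag{3.11}$$

The law of $(T,S)$ may depend on $M$, but $S$ is always $N(0,\Sigma)$. These laws are therefore tight. Take a weak limit point as $M\to\infty$. By Fatou's lemma it satisfies (3.11) for every truncation level, and by monotone convergence it does so without truncation.

In particular, $T$ is square-integrable under this law. By the conditional Jensen inequality, $\delta(x)=E[T\mid S=x]$ has risk at most $R(\alpha_i)+2\varepsilon$ on each $\Theta_i$. This proves (a). $\square$

**Proof of Corollary 1.** Multiplying all $\gamma_i$ by a constant multiplies the attainable risks in the normal means problem by that constant. We may therefore rescale to $\gamma_K=1$. In the submodel $\theta=\vartheta(d_1,\dots,d_K)$ we then have $\theta_+=\vartheta$, and $Z_+\sim N(\vartheta,1)$ is sufficient.

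Following Blyth's method, give $\vartheta$ the prior $N(0,1/\varepsilon-1)$ with $0<\varepsilon<1$. The Bayes risk of an estimator $\delta$ is

$$1-\varepsilon+\bar E\big[(\delta(Z)-(1-\varepsilon)Z_+)^2\big],$$

where $\bar E$ refers to the marginal law of $Z$. Letting $\varepsilon\to0$ shows that the maximal risk is at least one.

The marginal law has density $\sqrt\varepsilon\exp((1-\varepsilon)Z_+^2/2)\ge\sqrt\varepsilon$ with respect to $N(0,\Sigma)$. If the maximal risk is at most $1+\varepsilon$, we obtain $E_0[(\delta(Z)-(1-\varepsilon)Z_+)^2]\le2\sqrt\varepsilon$, and hence

$$\big(E_0[\delta^2(Z)]\big)^{1/2}\ge1-\varepsilon-\sqrt2\,\varepsilon^{1/4}.\tag{3.12}$$

The first claim follows from Theorem 4 with $\mathcal A=\{\alpha\}$. For the second, note that $\mathcal R_{\alpha'}(\tilde p)\le\mathcal R_\alpha(\tilde p)=\gamma(\alpha)$ by inclusion. Theorem 4 with $\mathcal A=\{\alpha,\alpha'\}$ shows that this pair of risks is feasible. Since $0\in\Theta_1$, letting $\varepsilon\to0$ in (3.12) gives $\mathcal R_{\alpha'}(\tilde p)\ge\gamma(\alpha)$. $\square$

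**Proof of Corollary 2.** The last two assertions follow from Theorem 4. By rescaling, $\kappa$ depends only on $\lambda$.

Consider the two endpoints, with rescaled values $\gamma_1=1/\lambda$ and $\gamma_2=1$. If $\kappa\le1$, then for each $\varepsilon>0$ some estimator has maximal risk at most $1+\varepsilon$ and risk at most $(1+\varepsilon)/\lambda$ at zero. This contradicts (3.12) for small $\varepsilon$. So $\kappa>1$.

For the upper bound, take any $\gamma_1<\dots<\gamma_K\le\lambda\gamma_1$. Put $\tau=\sqrt{2\log\lambda}$ and $\eta=1/(1+\tau)$. Starting from $\gamma_K$, repeatedly select the largest $\gamma_j$ that is smaller than the last selected value divided by $1+\eta$. Denote the selected values by $s_1<\dots<s_L$. Then $\sum_ls_l\le\gamma_K(1+\eta)/\eta$, and each $\gamma_i$ satisfies $\gamma_i\le s_l\le(1+\eta)\gamma_i$ for some $l$.

Let $S_l$ be the sum of the $Z_j$ with $\gamma_j\le s_l$. Put $\delta_1=S_1$, and let $\delta_l$ be the point of $[S_l-\tau\sqrt{s_l},S_l+\tau\sqrt{s_l}]$ nearest to $\delta_{l-1}$. We use the estimator $\delta_L$.

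Fix $\theta\in\Theta_i$ and the index $l$ belonging to $\gamma_i$. For $j\ge l$ we have $S_j\sim N(\theta_+,s_j)$. Moreover,

$$|\delta_l-\theta_+|\le|S_l-\theta_+|+\tau\sqrt{s_l}.$$

The projection of a point onto an interval lies between that point and any point of the interval. Hence, for $j>l$,

$$|\delta_j-\theta_+|\le\max\big\{|\delta_{j-1}-\theta_+|,\ |S_j-\theta_+|-\tau\sqrt{s_j}\big\}.$$

A standard normal variable $N$ satisfies $E[\max(|N|-\tau,0)^2]\le e^{-\tau^2/2}=1/\lambda$. Thus

$$E_\theta[(\delta_L-\theta_+)^2]\le(1+\tau)^2s_l+\frac1\lambda\sum_js_j\le\gamma_i(1+\eta)\Big((1+\tau)^2+\frac1\eta\Big)=\gamma_i(2+\tau)^2.$$

For the matching lower bound, return to $\gamma_1=1/\lambda$ and $\gamma_2=1$. Let $\delta$ have risk at most $(\kappa+1)\gamma_i$ on $\Theta_i$ for $i=1,2$. Fix $0<\eta<1$, and put $\vartheta=(1-\eta)\sqrt{2\log\lambda}$, $\theta=\vartheta(d_1,d_2)$ and $B=\{|\delta(Z)|>\eta\vartheta\}$.

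The upper bound on $\kappa$ and Markov's inequality give $P_0(B)=O(1/\lambda)$ as $\lambda\to\infty$. The likelihood ratio of $\theta$ to zero is $\exp(\vartheta Z_+-\vartheta^2/2)$. Therefore

$$P_\theta(B)\le P_\theta\big(Z_+>\vartheta+\sqrt\vartheta\big)+\exp\big(\vartheta^2/2+\vartheta^{3/2}\big)P_0(B)\to0.$$

Outside $B$, the error under $\theta$ is at least $(1-\eta)\vartheta$. It follows that

$$\kappa+1\ge(1-o(1))(1-\eta)^4\,2\log\lambda.$$

Since $\eta$ is arbitrary, the proof is complete. $\square$
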